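\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A two-model proof of the informativity criterion for\\ feedback rectification from noise-free data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmitz, Gernandt, Honecker, and Worthmann characterized, by two matrix equations per mode, when noise-free input--state data are informative for feedback rectification of a switched linear system. We give a simpler proof of their theorem in its full generality. The two equations are obtained by writing out the definition of informativity for two explicit models: the minimum-norm fit of the successor states and the minimum-norm fit of the state increments. As a by-product, these two models per mode suffice to decide informativity.
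\end{abstract}

\section{Introduction}

A system that switches between several linear modes can be unstable although each mode is stable~\cite{Liberzon}. This cannot happen if the stable modes have a common basis of eigenvectors. Feedback rectification, introduced in~\cite{Honecker} on the basis of Moore's eigenstructure assignment~\cite{Moore}, aims to create such a basis by mode-dependent state feedback.

If only measurements are available, the feedback has to work for every model that explains them. Data for which this is possible are called informative~\cite{vanWaarde}. The main theorem of Schmitz, Gernandt, Honecker, and Worthmann~\cite[Theorem~9]{Schmitz} characterizes informativity for feedback rectification in the noise-free case. For one mode with recorded states $X$, inputs $U$, successor states $X^+$, and prescribed eigenvalues $\Lambda$, the criterion consists of the equations
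\[
 XG=V,\qquad X^+G=V\Lambda .
\]
Here the nonsingular matrix $V$ is shared by all modes, and both $V$ and $G$ respect complex conjugation.

Equations of this type originate in the closed-loop parameterization of De Persis and Tesi~\cite[Theorem~2]{DePersis}. For fixed $V$ they are model-matching conditions. These were derived for persistently exciting data in~\cite{Breschi}. Wang, Baldi, and van Waarde~\cite[Theorem~1]{Wang} showed that they characterize informativity for matching a stable reference model. An extension of the rectification criterion to disturbed data is given in~\cite[Proposition~4]{Gernandt}.

Sufficiency of the equations is a direct computation, so the substance of the theorem is their necessity. The proofs of necessity known to us, those in~\cite{Schmitz,Wang,Gernandt}, all follow the pattern of~\cite[Lemma~15 and Theorem~16]{vanWaarde}. Given a feedback $F$ that works for all consistent models, one perturbs such a model by an arbitrary left annihilator of the data, deduces an inclusion between two kernels, and dualizes it to
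\begin{equation}\label{eq:inclusion}
 \im\begin{bmatrix}I_n\\F\end{bmatrix}\subseteq\im\begin{bmatrix}X\\U\end{bmatrix}.
\end{equation}
One then factors the first matrix through the second to obtain $G$, and returns to the data equation to compute $X^+G$.

We show that this chain of steps can be omitted. Our contributions, for noise-free data of arbitrary rank, are the following.
\begin{itemize}
 \item We prove \cite[Theorem~9]{Schmitz} without any auxiliary result. The matrix $G$ is given by a formula, and necessity amounts to substituting two explicit models into the definition of informativity.
 \item The same proof shows that the data are informative as soon as these two models in each mode are rectified by one feedback per mode, with a common $V$. Under this weaker hypothesis \eqref{eq:inclusion} can be false, so the proof does not contain \eqref{eq:inclusion} implicitly.
\end{itemize}

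The ingredients are classical. Solving linear matrix equations with the pseudoinverse goes back to Penrose~\cite{Penrose}, and generalized inverses are a standard tool for the related question of estimability in linear models~\cite{Alalouf}. The pseudoinverse choice of $G$ links direct data-driven design to the least-squares model in~\cite{Dorfler}. Specially constructed consistent models are used for a different necessity statement in~\cite[Theorem~8]{vanWaarde}. What we have not found in the literature is that the least-squares models for states and for increments together yield the whole criterion.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the proof and the two-model test, and Section~\ref{sec:examples} gives two scalar examples. Section~\ref{sec:conclusion} comments on the scope of the argument.

\medskip
\noindent\textbf{Notation.}
We write $I_n$ for the $n\times n$ identity matrix, $\overline M$ for the entrywise complex conjugate of a matrix $M$, and $\im M$ and $\ker M$ for its image and kernel. The Moore--Penrose pseudoinverse of a real matrix $Z$ is $Z^\dagger$. Our proofs use only that $Z^\dagger$ is real and that $ZZ^\dagger Z=Z$. Any real linear map sending each vector of a basis of $\im Z$ to one of its preimages under $Z$ would serve equally well.

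\section{Preliminaries}\label{sec:prelim}

We recall the setting of~\cite{Schmitz}, beginning with the data and then turning to the design goal.

\subsection{Switched systems and consistent models}

Consider the system
\[
 x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad k\ge0,
\]
with state $x_k\in\R^n$, input $u_k\in\R^m$, and active mode $\sigma(k)\in\mathcal Q=\{1,\dots,Q\}$. In mode $q$, the states, inputs, and successor states of $T_q$ transitions form the columns of
\[
 X_q\in\R^{n\times T_q},\qquad U_q\in\R^{m\times T_q},\qquad X_q^+\in\R^{n\times T_q}.
\]
The stacked data matrix and the set of \emph{consistent models} are
\[
 Z_q:=\begin{bmatrix}X_q\\U_q\end{bmatrix},\qquad
 \Sigma_q:=\bigl\{(A,B)\in\R^{n\times n}\times\R^{n\times m}:\ [\,A\ \ B\,]Z_q=X_q^+\bigr\}.
\]
For noise-free data, $\Sigma_q$ contains $(A_q,B_q)$. Our only assumption on the data will be that each $\Sigma_q$ is nonempty.

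\subsection{Informativity for feedback rectification}

The prescribed eigenvalues of mode $q$, which may be complex and repeated, are collected in $\Lambda_q=\operatorname{diag}(\lambda_{q,1},\dots,\lambda_{q,n})$. They come with an involution $\pi$ of $\{1,\dots,n\}$ such that $\lambda_{q,\pi(i)}=\overline{\lambda_{q,i}}$ for all $q$ and $i$. A matrix with columns $w_1,\dots,w_n$ is \emph{conjugation-compatible} if $w_{\pi(i)}=\overline{w_i}$ for all $i$. Left multiplication by a real matrix preserves this property.

\begin{definition}[{\cite[Definition~8]{Schmitz}}]\label{def:informative}
We call the data \emph{informative for feedback rectification with $\{\Lambda_q\}_{q\in\mathcal Q}$} if, for some nonsingular conjugation-compatible $V\in\C^{n\times n}$ and some $F_q\in\R^{m\times n}$, the equation
\begin{equation}\label{eq:rect}
 (A+BF_q)V=V\Lambda_q
\end{equation}
holds for all $q\in\mathcal Q$ and all $(A,B)\in\Sigma_q$.
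\end{definition}

\section{Data-driven feedback rectification via two models}\label{sec:main}

Subsection~\ref{ssec:criterion} proves the criterion. Subsection~\ref{ssec:test} records what else the argument gives and is not needed for that proof.

\subsection{The informativity criterion}\label{ssec:criterion}

\begin{theorem}[{\cite[Theorem~9]{Schmitz}}]\label{thm:main}
Let $\Sigma_q\neq\emptyset$ for all $q\in\mathcal Q$. Informativity for feedback rectification with $\{\Lambda_q\}_{q\in\mathcal Q}$ is equivalent to the existence of conjugation-compatible matrices $V\in\C^{n\times n}$ and $G_q\in\C^{T_q\times n}$, with $V$ nonsingular, that solve
\begin{equation}\label{eq:criterion}
 X_qG_q=V,\qquad X_q^+G_q=V\Lambda_q,\qquad q\in\mathcal Q.
\end{equation}
For any such solution, the feedbacks $F_q=U_qG_qV^{-1}$ are real, and $A+BF_q=V\Lambda_qV^{-1}$ for all $q\in\mathcal Q$ and $(A,B)\in\Sigma_q$.
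\end{theorem}

\begin{proof}
Both directions leave $V$ unchanged, so we treat one mode at a time and drop the index $q$.

Let $V$ and $F$ be as in Definition~\ref{def:informative}, and define the conjugation-compatible matrix
\begin{equation}\label{eq:G}
 G:=Z^\dagger\begin{bmatrix}I_n\\F\end{bmatrix}V.
\end{equation}
Since $\Sigma\ne\emptyset$, both $X$ and $X^+$ are left multiples of $Z$, so $XZ^\dagger Z=X$ and $X^+Z^\dagger Z=X^+$. Hence the two models
\begin{equation}\label{eq:models}
 [\,A^0\ \ B^0\,]:=X^+Z^\dagger,\qquad
 [\,A^1\ \ B^1\,]:=[\,I_n\ \ 0\,]+(X^+-X)Z^\dagger
\end{equation}
are consistent. For these models, \eqref{eq:rect} reads
\[
 X^+G=V\Lambda,\qquad V+X^+G-XG=V\Lambda,
\]
which is \eqref{eq:criterion}.

Conversely, let $V=[\,v_1\ \cdots\ v_n\,]$ and $G$ be as in the theorem, and put $F=UGV^{-1}$. Both $V$ and $FV=UG$ are conjugation-compatible, so $\overline Fv_i=\overline{Fv_{\pi(i)}}=Fv_i$ for each basis vector $v_i$. Thus $F$ is real. Finally, every $(A,B)\in\Sigma$ satisfies
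\[
 (A+BF)V=(AX+BU)G=X^+G=V\Lambda.\qedhere
\]
\end{proof}

The simplification lies in the first half. The second half is the computation of~\cite{Schmitz}, with realness checked column by column.

\begin{remark}
The choice \eqref{eq:models} has a simple meaning. The data determine the map $(x,u)\mapsto Ax+Bu$ on $\im Z$ and leave it free on the complement $\ker Z^\dagger$. There the first model resets the state, $(x,u)\mapsto0$, and the second holds it, $(x,u)\mapsto x$. Equivalently, the first is the minimum-norm fit of $x_{k+1}$, and the second comes from the minimum-norm fit of $x_{k+1}-x_k$. In the parameterization of $\Sigma$ recalled in~\cite[Lemma~7]{Schmitz}, which we do not need, they correspond to the parameters $0$ and $[\,I_n\ \ 0\,]$.
\end{remark}

\subsection{Verification on two models}\label{ssec:test}

Let $(A_q^0,B_q^0)$ and $(A_q^1,B_q^1)$ denote the models \eqref{eq:models} of mode $q$. They depend only on the data, and not on $\Lambda_q$, $V$, or $F_q$.

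\begin{corollary}\label{cor:test}
Let $\Sigma_q\ne\emptyset$ for all $q\in\mathcal Q$. The data are informative for feedback rectification with $\{\Lambda_q\}_{q\in\mathcal Q}$ if and only if some nonsingular conjugation-compatible $V\in\C^{n\times n}$ and some $F_q\in\R^{m\times n}$ satisfy
\begin{equation}\label{eq:test}
 (A_q^0+B_q^0F_q)V=V\Lambda_q=(A_q^1+B_q^1F_q)V,\qquad q\in\mathcal Q.
\end{equation}
In that case, the feedbacks
\begin{equation}\label{eq:corrected}
 \widetilde F_q:=U_qZ_q^\dagger\begin{bmatrix}I_n\\F_q\end{bmatrix}
\end{equation}
satisfy $(A+B\widetilde F_q)V=V\Lambda_q$ for all $q\in\mathcal Q$ and $(A,B)\in\Sigma_q$.
\end{corollary}

\begin{proof}
Informativity implies \eqref{eq:test} because both models are consistent. Conversely, the first half of the proof of Theorem~\ref{thm:main} uses \eqref{eq:rect} only for these two models. So \eqref{eq:test} implies \eqref{eq:criterion} with $G_q$ from \eqref{eq:G}, and the second half applies to $U_qG_qV^{-1}=\widetilde F_q$.
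\end{proof}

\begin{remark}
The proof in~\cite{Schmitz} also shows that every feedback as in Definition~\ref{def:informative} has the form $UGV^{-1}$. This, too, follows by substitution. For each $E\in\R^{n\times m}$, the model
\[
 [\,A\ \ B\,]=X^+Z^\dagger+E\bigl([\,0\ \ I_m\,]-UZ^\dagger\bigr)
\]
is consistent, because $UZ^\dagger Z=U$. With $G$ from \eqref{eq:G}, equation \eqref{eq:rect} for this model reduces to $E(FV-UG)=0$. As $E$ is arbitrary, $F=UGV^{-1}$.
\end{remark}

\section{Examples}\label{sec:examples}

Both examples have one mode, one recorded transition, and $n=m=1$. We may therefore take $V=1$.

\subsection{The image inclusion is not used}

Let $X=1$, $U=0$, and $X^+=\Lambda=\tfrac12$. Then $\Sigma=\{(\tfrac12,b):b\in\R\}$ and $Z^\dagger=[\,1\ \ 0\,]$, so both models \eqref{eq:models} equal $(\tfrac12,0)$. Every $F\in\R$ satisfies \eqref{eq:test}, and \eqref{eq:G} always returns the solution $G=1$ of \eqref{eq:criterion}. Yet \eqref{eq:inclusion} fails whenever $F\ne0$. Thus our argument reaches the criterion in a situation where the intermediate statement of the earlier proofs is false.

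The example also shows that the correction \eqref{eq:corrected} is needed in Corollary~\ref{cor:test}. It gives $\widetilde F=0$, the only feedback that works for all of $\Sigma$.

\subsection{One model is not enough}\label{ssec:one}

Take the data $X=0$ and $U=X^+=1$ of~\cite[Example~14]{vanWaarde}, and let $\Lambda=\lambda\in\R$. Here $\Sigma=\{(a,1):a\in\R\}$, and each consistent model on its own is rectified by $F=\lambda-a$. The models \eqref{eq:models} are $(0,1)$ and $(1,1)$. Condition \eqref{eq:test} becomes $F=\lambda=1+F$, so the data are not informative. Consequently, no single consistent model selected from the data and the prescribed eigenvalues can replace the pair in Corollary~\ref{cor:test}.

\section{Conclusion and outlook}\label{sec:conclusion}

For noise-free data, the informativity criterion for feedback rectification is the definition of informativity written out for two explicit consistent models. The argument relies on both models having exactly the same closed-loop matrix. Stability of both closed loops would not suffice: in Subsection~\ref{ssec:one}, the feedback $F=-\tfrac12$ stabilizes both models, but no feedback stabilizes all of $\Sigma$. We have not addressed whether the results on approximate rectification from disturbed data in~\cite{Gernandt} admit a similar simplification.

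\end{document}
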